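# Adaptive Recovery of Signals with a Stable Oracle: Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise estimation and prediction of a signal that is well recovered by an unknown time-invariant filter $\phi$ of order $T$. In general, not knowing $\phi$ is known to cost a factor polynomial in $\rho=\sqrt{2T+1}\,\|\phi\|_2$. We prove that this factor disappears when $\|\phi\|_1$ is bounded. One estimator then competes with all such filters at the optimal price $\sqrt{\ln T}$, which is already the price of choosing a single bandwidth. Up to logarithms, the worst-case price is quadratic in $\|\phi\|_1$. We also show that, under the hypergraph planted clique conjecture, no polynomial-time estimator satisfies the same oracle inequality, even for nonnegative filters and even with a small power of $T$ in place of $\sqrt{\ln T}$. For nonnegative filters of unit mass we give a polynomial-time estimator whose only further loss is a factor $T^\gamma$ in the bias, for any $\gamma>0$.

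**Keywords:** adaptive estimation, oracle inequalities, statistical-computational gaps, Freiman's theorem

## 1. Introduction

Let a deterministic complex sequence $x$ be observed as
$$y_\tau=x_\tau+\sigma\zeta_\tau,\qquad \tau\in\mathbb Z,$$
where $\sigma$ is known and the real and imaginary parts of the $\zeta_\tau$ are independent $\mathcal N(0,1)$ variables. The task is to estimate $x_0$.

Following Juditsky and Nemirovski (2009), Harchaoui, Juditsky, Nemirovski and Ostrovsky (2015), henceforth HJNO, assume only that a *linear oracle* exists. This is an unknown filter $\phi$, supported on $[-T,T]$, with $\|\phi\|_2\le\rho/\sqrt{2T+1}$ and small bias on a window of length $O(T)$. Their convex program loses a factor $\rho^3\sqrt{\ln T}$ against the oracle, and they note that duplicating the sample reduces this to $\rho^2\sqrt{\ln T}$. They also prove that every estimator loses at least $\rho\sqrt{\ln T}$. Later work sharpened the upper bounds for signals in or near a shift-invariant subspace (Ostrovsky et al., 2016; Harchaoui et al., 2018; Ostrovskii, 2024). By the lower bound, however, no pointwise guarantee in terms of $\rho$ alone can avoid a polynomial loss.

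This is a serious limitation, because $\rho$ is large whenever the oracle occupies a small part of its window. That happens for periodic signals with long periods, and for images that are smooth only in some directions. For kernels of bounded $L_1$-norm, the selection rules of Goldenshluger and Lepski (2008, 2009) lose only a logarithm. But they need a prescribed family of kernels with a regular finite-dimensional parametrization, so the structure must be known up to a few parameters. This leads to the following question.

> *Can one adapt to all filters of bounded $\ell_1$-norm at a logarithmic price, and can this be done efficiently?*

The first answer is yes. For an absolute constant $k_0$, we construct an estimate such that, with high probability,
$$|\widehat x_0-x_0|\le CK^{k_0}\min_{\|\phi\|_1\le K}\Big(\mathrm{bias}(\phi)+\sigma\|\phi\|_2\sqrt{\ln T}\Big).\tag{1}$$
Nothing is assumed about the signal or the shape of the filter. The factor $\sqrt{\ln T}$ is optimal, and it has the same order as the price of one unknown smoothness parameter (Lepskii, 1991). The proof rests on Freiman's theorem. A variant has price $K^2\ln^2T$, and the exponent of $K$ there is optimal.

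The second answer is no, conditionally on the hypergraph planted clique conjecture. Thus, for stable oracles, statistical optimality and tractability are in conflict. For averaging filters we give two ways around the conflict, both of which inflate the bias term.

## 2. Problem statement

**Filters.** A filter is a finitely supported sequence, and $\mathbb C_T(\mathbb Z)$ is the space of filters supported on $[-T,T]$. We write $\Delta^a$ for the unit pulse at $a$, $1=\Delta^0$, and $\phi^k$ for the $k$-fold convolution of $\phi$. We put $\|v\|_{T,\infty}=\max_{|\tau|\le T}|v_\tau|$ and $\mathrm e(z)=\exp(2\pi\imath z)$. Throughout, $T\ge2$, $K\ge1$ and $0<\alpha\le1/2$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

**Bias.** Fix a nonempty set $S\subset\{-T,\dots,T\}$ of admissible lags, by default the whole interval. Let $S_j$ be the set of sums of at most $j$ elements of $S$, with repetitions and the empty sum allowed. Set
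$$b_j(\phi)=\max_{\tau\in S_j}\big|[(1-\phi)*x]_{-\tau}\big|,\qquad b_\infty(\phi)=\|(1-\phi)*x\|_\infty .$$
In the default case, $b_j(\phi)$ is the largest bias on $[-jT,jT]$.

### 2.1. Stable oracles: definition

**Definition 1** *A filter $\phi$ supported on $S$ is $K$-stable, written $\phi\in\Phi_K$, if $\|\phi\|_1\le K$. It is an averaging filter if $\phi\ge0$ and $\|\phi\|_1=1$.*

Kernel smoothers are stable with $K$ independent of the bandwidth. Stability is unaffected by modulation and by dilation to a subgrid. Every oracle of HJNO is $\rho$-stable, by the Cauchy–Schwarz inequality, whereas an averaging filter can have $\rho$ as large as $\sqrt T$.

### 2.2. Recovery under a stable oracle: limits of performance

Call a family of signals *$r$-hard* if every estimate based on the whole sequence $y$ has $\mathbb P(|\widehat x_0-x_0|\ge r)\ge1/4$ for some signal in the family.

**Theorem 2**

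*(i) Let $k\ge1$ be an integer, $0<\varepsilon\le1$ and $2K^2\le\varepsilon^2T$. The signals admitting $\phi\in\Phi_K$ with $\|\phi\|_2\le\varepsilon$ and $b_k(\phi)=0$ form an $r$-hard family with*
$$r=c\,\sigma K\varepsilon\sqrt{k^{-1}\ln\big(1+(K\varepsilon)^{-2}\big)}.$$

*(ii) Let $K\ge2$ be an integer and $T\ge K^C$. The signals admitting $\phi\in\Phi_{2K}$ with $b_\infty(\phi)+\sigma\|\phi\|_2\le C\sigma K^{-2}$ form a $(\sigma/4)$-hard family.*

Part (i) is the construction of HJNO placed on a subgrid. For fixed $K$ and $\varepsilon=T^{-\beta}$, $0<\beta<1/2$, it shows that the factor $\sqrt{\ln T}$ is necessary. Part (ii) excludes any price of the form $K^{2-\gamma}\ln^CT$ with $\gamma>0$.

The computational bound uses a weak form of the hypergraph planted clique conjecture; see Luo and Zhang (2020). As is customary in such reductions, real arithmetic and Gaussian sampling have unit cost.

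**Hypothesis HPC.** Fix any $k\ge2$. Consider a $k$-uniform hypergraph on $p$ vertices whose edges are present independently with probability $1/2$, and the same hypergraph with a clique added on $\lceil p^{1/3}\rceil$ random vertices. No randomized polynomial-time test distinguishes the two with both error probabilities tending to zero.

**Theorem 3** *Assume HPC and let $\sigma=1$. For every $M\ge1$ there is $\gamma>0$ with the following property. Let $1\le K=K(T)\le T^\gamma$ be computable in polynomial time; $K\equiv1$ is allowed. Then no estimator running in time polynomial in $T$ satisfies*
$$\mathbb P\Big(|\widehat x_0-x_0|\le MK^M\big(b_\infty(\phi)+T^\gamma\|\phi\|_2\big)\Big)\ge\frac34\tag{2}$$
*for all large $T$, all $x$ and all nonnegative $\phi\in\mathbb C_T(\mathbb Z)$ with $\|\phi\|_1=K$.*

## 3. Adaptive recovery procedures

We describe the mechanism first. All proofs are in Appendix A.

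**Idea.** HJNO fit a filter by testing its residual against harmonics. Writing $\phi^2$ as a combination of harmonics takes coefficients of total size up to order $\rho^2$, and this is where $\rho$ enters. We test the residual against the powers $\psi^k$ of all stable filters instead. The oracle's own power $\phi^k$ is then one of the tests.

**Sketch of analysis.** The difficulty is to control the noise uniformly over so many tests. For $k=1$ this is impossible, since an averaging filter can sit on the largest noise values. For larger $k$, only the frequencies where the transform of $\psi$ is large matter. If there are few of them, they carry little noise. If there are many, they have additive structure, and Freiman's theorem leaves few possibilities for their location.

### 3.1. Accuracy bounds for recovery under a stable oracle

A *dictionary* is a compact set $\mathcal D$ of filters of bounded order, with weights $w(d)\ge0$. It is *calibrated* if, with probability at least $1-\alpha/2$,
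$$\|d*\zeta\|_{T,\infty}\le w(d)\qquad\text{for all }d\in\mathcal D.$$

**Algorithm A.** The inputs are $S$, $K$, $\alpha$ and a dictionary. Put $\bar\sigma=\sqrt2\,\sigma$ and $u=\sqrt{2\ln(2/\alpha)}$. Draw an independent copy $\eta$ of $\zeta$, and form $y'=y+\sigma\eta$ and $y''=y-\sigma\eta$. Let $\widehat\varphi$ solve the convex program
$$\min_{\varphi\in\Phi_K}\ \widehat b(\varphi)+\bar\sigma u\|\varphi\|_2,\qquad
\widehat b(\varphi)=\sup_{d\in\mathcal D}\Big(\big|[d*(1-\varphi)*y']_0\big|-2K\bar\sigma w(d)\Big)_+ .\tag{3}$$
Output $\widehat x_0=[\widehat\varphi*y'']_0$.

Auto-convolution and sample duplication are taken from HJNO. The form of $\widehat b$ follows Goldenshluger and Lepski.

**Proposition 4** *Let $\mathcal D$ be calibrated. With probability at least $1-\alpha$, the following holds for every $\phi\in\Phi_K$, every $\lambda\ge1$ and every finite combination $\psi=\sum_d p_d\,d$ of elements of $\mathcal D$ with $\sum|p_d|\le\lambda$:*
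$$|\widehat x_0-x_0|\le 2K\max_{\tau\in S_1}\big|[(1-\psi)*x]_{-\tau}\big|
+\lambda\Big(\sup_{d\in\mathcal D}\big|[d*(1-\phi)*x]_0\big|+\bar\sigma u\|\phi\|_2\Big)+4K\bar\sigma\sum_d|p_d|\,w(d).$$

The next bound is the core of the paper.

**Proposition 5** *There is an absolute integer $k_0>2$ such that, for $k\in\{2,k_0\}$, with probability at least $1-\alpha/2$,*
$$\|\psi^k*\zeta\|_{T,\infty}\le\kappa_k\|\psi\|_1^{k-1}\|\psi\|_2\qquad\text{for all }\psi\in\mathbb C_T(\mathbb Z),$$
*where $\kappa_{k_0}=C\sqrt{\ln(T/\alpha)}$ and $\kappa_2=C\big(\ln^2T+\sqrt{\ln(1/\alpha)}\big)$.*

**Theorem 6** *Run Algorithm A with $\mathcal D=\{\psi^k:\psi\in\Phi_K\}$ and $w(\psi^k)=\kappa_kK^{k-1}\|\psi\|_2$. For every signal $x$, with probability at least $1-\alpha$:*

*(i) if $k=k_0$,*
$$|\widehat x_0-x_0|\le CK^{k_0}\min_{\phi\in\Phi_K}\Big(b_{k_0}(\phi)+\sigma\|\phi\|_2\sqrt{\ln(T/\alpha)}\Big);$$

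*(ii) if $k=2$,*
$$|\widehat x_0-x_0|\le CK^2\min_{\phi\in\Phi_K}\Big(b_2(\phi)+\sigma\|\phi\|_2\big(\ln^2T+\sqrt{\ln(1/\alpha)}\big)\Big).$$

**Remark.** In the notation of HJNO, let $x\in\mathcal S^0_{k_0T,T}(\theta,\rho)$ have a $K$-stable oracle. For fixed $K$ and $\alpha$, the error in (i) is of order $\sigma\rho(\theta+\sqrt{\ln T})/\sqrt T$. Without stability, their lower bound is of order $\sigma\rho^2\sqrt{\ln T/T}$.

**Predictive estimation.** Take $S=\{h,\dots,T\}$ with $h\ge0$. The estimate in Theorem 6 then uses only $y_\tau$ with $\tau\le-h$, and the bias is evaluated only at $\tau\le0$. So the theorem covers prediction at the oracle's own horizon.

**Several dimensions.** The map $\tau\mapsto\sum_i\tau_i(2(k+1)T+1)^{i-1}$ is additive, and it is injective on the cube of radius $(k+1)T$ in $\mathbb Z^m$. Since $S$ is arbitrary, Theorem 6 holds on $\mathbb Z^m$ with $m\ln T$ in place of $\ln T$.

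### 3.2. Tractable recovery under an averaging oracle

By a union bound, a finite dictionary is calibrated by the weights
$$w(d)=\|d\|_2\sqrt{2\ln\big(2(2T+1)|\mathcal D|/\alpha\big)}.\tag{4}$$
In this case (3) is a second-order cone program of size polynomial in $T$ and $|\mathcal D|$.

**Theorem 7** *Let $S=\{-T,\dots,T\}$ and $K=1$. In each case below, Algorithm A with weights (4) satisfies the stated bound with probability at least $1-\alpha$, simultaneously for all averaging filters $\phi$.*

*(i) For $0<\gamma\le1$ there is a dictionary, constructible in time $T^{C(\gamma)}$, for which*
$$|\widehat x_0-x_0|\le C(\gamma)\Big(T^\gamma\, b_{2\lceil T^\gamma\rceil}(\phi)+\sigma\|\phi\|_2\sqrt{\ln(T/\alpha)}\Big).$$

*(ii) There are $m\le C\ln T$ and a dictionary, constructible in time $T^{C\ln T}$, for which*
$$|\widehat x_0-x_0|\le C\ln(T/\alpha)\big(b_m(\phi)+\sigma\|\phi\|_2\big).$$

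Under HPC, Theorem 3 shows that the factor in front of the bias in (i) cannot be made constant.

## 4. Denoising under an unknown difference inequality: discussion

A basic example for HJNO is a signal satisfying a difference inequality with an unknown operator. Their guarantees deteriorate with the order of the operator. For generators of symmetric random walks, this deterioration can be removed.

Let $\nu$ be a symmetric averaging filter of order $q\ge1$, and let
$$\mathcal X(\nu,\vartheta)=\{x:\|(1-\nu)*x\|_\infty\le\vartheta\}.$$
Let $R(\nu,\vartheta)$ be the minimax radius of a $7/8$-confidence interval for $x_0$ over this class, for a statistician who knows $\nu$ and $\vartheta$ and sees all of $y$.

**Corollary 8** *Let $0<\vartheta\le\sigma$ and $q\lceil\sigma\sqrt{\ln T}/\vartheta\rceil\le T$. For every $x\in\mathcal X(\nu,\vartheta)$, the estimate of Theorem 6(i) with $K=1$ and $\alpha=1/8$ has error at most $C\,R(\nu,\vartheta)\ln T$ with probability at least $7/8$.*

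The estimate uses neither $\nu$ nor $\vartheta$, although $\nu$ may have polynomially many free parameters in $T$.

Some questions remain. Our $k_0$ is large and we have not computed it. We do not know whether the price $K^2\sqrt{\ln T}$, which would combine the two parts of Theorem 6, is attainable. Theorem 7 covers only averaging filters, and it needs a small bias on a window longer than $O(T)$.

## References

- N. Alon and H. T. Pham. Random Cayley graphs and random sumsets. arXiv:2509.02561, 2025.
- J. Bourgain and A. Gamburd. Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$. *Ann. of Math.*, 167, 2008.
- M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
- P. Erdős and A. Rényi. Probabilistic methods in group theory. *J. Analyse Math.*, 14, 1965.
- A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 14, 2008.
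- A. Goldenshluger and O. Lepski. Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields*, 143, 2009.
- B. Green. Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica*, 25, 2005.
- B. Green and I. Ruzsa. Freiman's theorem in an arbitrary abelian group. *J. London Math. Soc.*, 75, 2007.
- Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovsky. Adaptive recovery of signals by convex optimization. *COLT*, 2015.
- Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovskii. Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028, 2018.
- A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I. *Appl. Comput. Harmon. Anal.*, 27, 2009.
- F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 67, 2014.
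- O. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 1991.
- Y. Luo and A. Zhang. Open problem: average-case hardness of hypergraphic planted clique detection. *COLT*, 2020.
- Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 43, 2015.
- H. Nguyen and V. Vu. Optimal inverse Littlewood–Offord theorems. *Adv. Math.*, 226, 2011.
- D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.
- D. Ostrovsky, Z. Harchaoui, A. Juditsky, and A. Nemirovski. Structure-blind signal recovery. arXiv:1607.05712, 2016.
- M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61, 2008.
- I. Shkredov. On sets of large trigonometric sums. *Izv. Math.*, 72, 2008.
- T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
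- Sharp Ramsey bounds and edge distribution in random Cayley graphs on finite abelian groups. arXiv:2612.34536, 2026.

## Appendix A. Proofs

### A.1. Proof of Theorem 2

We use a standard testing bound. Let $z$ be a random sequence with finitely many possible values, all finitely supported and with the same entry $z_0$. Let $z'$ be an independent copy, and suppose that
$$\mathbb E\exp\big(\mathrm{Re}\langle z,z'\rangle/\sigma^2\big)\le e^{1/2}.\tag{5}$$
For any $x^\circ$, the $\chi^2$-divergence of the law of $x^\circ+z+\sigma\zeta$ from that of $x^\circ+\sigma\zeta$ is then at most $e^{1/2}-1<1$. Their total variation distance is below $1/2$, so $x^\circ$ and the possible values of $x^\circ+z$ form a $(|z_0|/2)$-hard family.

$1^o$. To prove (i), put $m=\lfloor K^2\rfloor$, $\ell=\lceil\varepsilon^{-2}\rceil$, $N=m\ell\le T$, $q=\lfloor T/N\rfloor$ and $J=2k+1$. Split $\mathbb Z_N$ into $m$ blocks of size $\ell$, and draw $r_i$ uniformly from the $i$-th block, independently. With $v_j=\sum_i\mathrm e(r_ij/N)$, set
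$$\phi=\frac1N\sum_{0\le j<N}v_j\Delta^{qj},\qquad z=h\sum_{-JN\le j<JN}v_j\Delta^{qj}.$$
By orthogonality, $\|\phi\|_2^2=1/\ell$, hence $\|\phi\|_1\le\sqrt m$. Since $q\ge T/(2N)$, orthogonality also gives $\phi*z=z$ on $[-kT,kT]$.

Moreover, $\langle z,z'\rangle=2JNh^2\,\#\{i:r_i=r_i'\}$. Choose $h>0$ with $2JNh^2=\sigma^2\ln(1+\ell/(2m))$. The expectation in (5) is then $(1+1/(2m))^m\le e^{1/2}$. Taking $x^\circ=0$ and noting that $z_0=mh$ proves (i).

$2^o$. The following construction serves both (ii) and Theorem 3. Given $k,p\ge1$, let $D=(k+1)p^{k+1}+1$ and
$$a_v=\sum_{i=0}^{k+1}v^iD^i<D^{k+2},\qquad v=1,\dots,p.$$
The base-$D$ digits of a sum of at most $k+1$ of the $a_v$ are the power sums of their indices. By Newton's identities, the sum determines the multiset of indices.

Write $t(I)=\sum_{v\in I}a_v$. Put $\Sigma=1+K+\dots+K^k$ and $\omega_j=(1+K+\dots+K^{k-j})/\Sigma$ for $j\le k$, with $\omega_{k+1}=0$. For $A\subset\{1,\dots,p\}$ of size $N$, define
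$$u^A=\sum_{I\subset A,\ |I|\le k}\omega_{|I|}\Delta^{t(I)},\qquad\phi^A=\frac KN\sum_{v\in A}\Delta^{-a_v}.$$

**Lemma 9** *We have $u^A_0=1$, $0\le u^A_t\le1/K$ for $t\ne0$, and $\|(1-\phi^A)*u^A\|_\infty\le1/\Sigma+Kk/N$.*

*Proof.* Note that $\omega_j-K\omega_{j+1}=1/\Sigma$ for $j\le k$. This gives the bounds on $u^A$. At a point $t(I)$ of its support, with $|I|=j$, the bias equals $\omega_j-K\omega_{j+1}(N-j)/N$, which obeys the stated bound.

Now let $t$ lie outside the support. If $t+a_v=t(I)$ is in the support, then $v\notin I$. If also $t+a_{v'}=t(I')$ with $v'\ne v$, then $t(I)+a_{v'}=t(I')+a_v$, which forces $v\in I$. So at most one $v$ contributes, and the bias is at most $K/N$. ∎

$3^o$. To prove (ii), put $m=K^6$. Step $2^o$ with $k=1$ gives $m^2$ positive integers with distinct pairwise sums. Split them into $m$ blocks of size $m$, draw $c_i$ uniformly and independently from the $i$-th block, and set
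$$\phi''=\frac K{2m}\sum_{i=1}^m(\Delta^{c_i}+\Delta^{-c_i}),\qquad \mu=[\phi''*\phi'']_0=\frac{K^2}{2m}.$$
All other entries of $\phi''*\phi''$ are at most $6(K/2m)^2$.

Take $u,\phi'$ from Lemma 9 with $k=6$ and $p=N=K^8$. Dilate both by an integer exceeding twice the largest possible $c_i$. Put
$$x^\circ=\sigma K^4u,\qquad z=\sigma K^4(\phi''+\mu\Delta^0),\qquad\phi=\phi'+\phi''.$$
The filter $\phi$ has order at most $K^C$, with $\|\phi\|_1\le2K$ and $\|\phi\|_2\le2K^{-2}$. Expanding,
$$\frac{(1-\phi)*(x^\circ+z)}{\sigma K^4}=(1-\phi')*u-\phi''*(u-\Delta^0)-(\phi''*\phi''-\mu\Delta^0)-\phi'*\phi''-\mu\phi .$$
Each term is uniformly $O(K^{-6})$. For the second, the translates of $\phi''$ have disjoint supports, so its entries are at most $(K/2m)/K$. For the fourth, use $\|\phi'\|_\infty\|\phi''\|_1=K^{-6}$.

Thus $x^\circ+z$ belongs to the family, and so does $x^\circ$, with oracle $\phi'$. Finally $z_0=\sigma/2$, and the other $2m$ nonzero entries of $z$ equal $\sigma/(2K)$. The expectation in (5) is therefore
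$$e^{1/4}\Big(1+\frac{e^{1/(2K^2)}-1}{m}\Big)^m\le e^{1/2}.\qquad∎$$

### A.2. Proof of Theorem 3

Let $k=\lceil16M\rceil$, so that $\Sigma\ge8MK^M$. Given a $k$-uniform hypergraph on $p$ vertices, use the notation of Lemma 9 with $T=D^{k+2}$ and $N=\lceil p^{1/3}\rceil-k$. Put
$$\mu=1/\ln p,\qquad R=\lceil\ln^2p\rceil,\qquad h=\mu/\sqrt R.$$
Since $T$ is polynomial in $p$, we can fix $\gamma>0$, depending only on $M$, with $T^{\gamma(M+2)}\le p^{1/10}$ for large $p$. Suppose that a polynomial-time estimator satisfies (2).

$1^o$. Take $\phi=\phi^A$ with $|A|=N$, and let $x=hu^A$ or $x=0$. By Lemma 9, the radius in (2) is at most
$$h/8+MK^M\big(hKk/N+T^\gamma K/\sqrt N\big)\le h/4$$
for large $p$. So the test "$|\widehat x_0|>h/2$" distinguishes these two signals with error at most $1/4$. A majority vote over $R$ independent observation sequences has error at most $e^{-R/8}$.

$2^o$. We turn edges into Gaussians, as in Ma and Wu (2015) and Brennan et al. (2018). Let $g_\mu$ be the $\mathcal N(\mu,1)$ density, and let $q_1$ be $g_\mu$ conditioned on $\{g_\mu\le\frac32g_0\}$. This event has $g_\mu$-probability at least $1-e^{-c/\mu^2}\ge3/4$. Hence $q_1\le2g_0$, and $q_0=2g_0-q_1$ is a density.

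Replace a bit $b$ by a sample from $q_b$, obtained by rejection sampling. A fair bit becomes exactly $\mathcal N(0,1)$. The bit $1$ becomes $\mathcal N(\mu,1)$, up to total variation $e^{-c\ln^2p}$.

$3^o$. Do the following for every set $G=\{v_1<\dots<v_k\}$ of vertices. For each $I$ disjoint from $G$ with $|I|\le k$, let $Z_I$ be the transformed indicator of the edge $I\cup\{v_1,\dots,v_{k-|I|}\}$. These edges are distinct.

Build $R$ sequences whose real parts at position $t(I)$ form the vector
$$\omega_{|I|}Z_I\mathbf 1/\sqrt R+W_I,\qquad W_I\sim\mathcal N\big(0,\ \mathrm{Id}-\omega_{|I|}^2\mathbf 1\mathbf 1^\top/R\big),$$
with independent $W_I$. All imaginary parts and all other entries are fresh standard noise, generated when the estimator reads them. Apply the majority test of $1^o$, and declare a clique if it reports a nonzero signal for some $G$.

Without a clique, the $R$ sequences are independent pure noise for each $G$. The false alarm probability is thus at most $p^ke^{-R/8}\to0$.

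With a clique, condition on its vertex set. Let $G$ consist of its first $k$ vertices, and let $A$ be the rest. Up to total variation $Cp^ke^{-c\ln^2p}\to0$, the sequences are independent observations of $hu^A$. So the clique is detected with probability tending to one. The procedure runs in polynomial time, contradicting HPC. ∎

### A.3. Proofs of Proposition 4 and Theorem 6

We have $y'=x+\bar\sigma\zeta'$ and $y''=x+\bar\sigma\zeta''$, with independent standard noises. On the calibration event for $\zeta'$,
$$|[d*(1-\varphi)*\zeta']_0|\le2Kw(d)\qquad\text{for all }d\in\mathcal D,\ \varphi\in\Phi_K.$$
Consequently,
$$\widehat b(\phi)\le\sup_d\big|[d*(1-\phi)*x]_0\big|,\qquad\big|[d*(1-\widehat\varphi)*x]_0\big|\le\widehat b(\widehat\varphi)+4K\bar\sigma w(d).$$
By independence, $|[\widehat\varphi*\zeta'']_0|\le u\|\widehat\varphi\|_2$ with probability at least $1-\alpha/2$. Now write
$$x_0-\widehat x_0=[(1-\widehat\varphi)*(1-\psi)*x]_0+[\psi*(1-\widehat\varphi)*x]_0-\bar\sigma[\widehat\varphi*\zeta'']_0 .$$
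The first term is bounded using $\|1-\widehat\varphi\|_1\le2K$. The other two contribute at most
$$\lambda\big(\widehat b(\widehat\varphi)+\bar\sigma u\|\widehat\varphi\|_2\big)+4K\bar\sigma\sum_d|p_d|w(d).$$
By optimality in (3), we may replace $\widehat\varphi$ by $\phi$ in this expression. Proposition 4 follows.

For Theorem 6, the dictionary is calibrated by Proposition 5. Apply Proposition 4 with $\psi=\phi^k$ and $\lambda=1$. Since $1-\phi^k=\sum_{i<k}\phi^i*(1-\phi)$ and $\|d\|_1\le K^k$, we obtain
$$|\widehat x_0-x_0|\le(2k+1)K^kb_k(\phi)+\bar\sigma\big(u+4K^k\kappa_k\big)\|\phi\|_2.\qquad∎$$

### A.4. Proof of Proposition 5

Take a prime $n\in(2(k+1)T,\,4(k+1)T]$. The convolutions in the proposition do not wrap around modulo $n$, so we work on $\mathbb Z_n$. Put $f(\xi)=\sum_t\psi_t\,\mathrm e(-\xi t/n)$. Then
$$[\psi^k*\zeta]_t=n^{-1/2}\sum_\xi f(\xi)^k\,\mathrm e(\xi t/n)\,g_\xi,\qquad\|f\|_2^2=n\|\psi\|_2^2,$$
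where the $g_\xi$ are independent and distributed as $\zeta_0$.

Let $\mathcal A$ be the set of transforms of all $\psi$ on $\mathbb Z_n$ with $\|\psi\|_1\le1$, and let $\mathcal A_s=\{f\in\mathcal A:\|f\|_2^2\le s\}$. We shall prove that, for $s\ge1$,
$$\mathbb E\sup_{f\in\mathcal A_s}\Big|\sum_\xi f(\xi)^kg_\xi\Big|\le
\begin{cases}C\sqrt{s\ln n},&k=k_0,\\ C\sqrt s\,\ln^2n,&k=2.\end{cases}\tag{6}$$

This suffices. The supremum is $\sqrt s$-Lipschitz in $g$, and its law is unchanged by inserting the factors $\mathrm e(\xi t/n)$. By Gaussian concentration, with probability at least $1-\alpha/2$ it exceeds its mean by at most $\sqrt{2s\ln(4n^2/\alpha)}$, for all $t$ and all $s=1,2,4,\ldots\le2n$. By homogeneity we may assume $\|\psi\|_1=1$. Then $1\le n\|\psi\|_2^2\le n$, and we choose $s$ with $s/2<n\|\psi\|_2^2\le s$.

The case $k=2$ uses Maurey's sampling argument, as in Rudelson and Vershynin (2008) and Krahmer et al. (2014). Small families approximating sumsets also appear in Alon and Pham (2025) and in arXiv:2612.34536. Using Freiman-type structure to shorten a union bound goes back to Green (2005).

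$1^o$. *A contraction bound.*

**Lemma 10** *Let $\theta$ be an $\ell$-Lipschitz complex function on the unit disc, with $\theta(0)=0$ and $|\theta|\le a$. Let $\mathcal V$ be a nonempty family of subsets of $\mathbb Z_n$, each of size at most $v$. Then*
$$\mathbb E\max_{V\in\mathcal V}\sup_{f\in\mathcal A}\Big|\sum_{\xi\in V}\theta(f(\xi))g_\xi\Big|\le C\sqrt v\,\big(\ell\sqrt{\ln n}+a\sqrt{\ln|\mathcal V|}\big).$$

*Proof.* For fixed $V$, the Sudakov–Fernique inequality gives
$$\mathbb E\sup_f\mathrm{Re}\sum_V\theta(f(\xi))g_\xi\le\ell\,\mathbb E\sup_f\mathrm{Re}\sum_Vf(\xi)g_\xi=\ell\,\mathbb E\max_t\Big|\sum_V\mathrm e(-\xi t/n)g_\xi\Big|\le C\ell\sqrt{v\ln n}.$$
Since $0\in\mathcal A$ and $\imath g$ has the law of $g$, passing to the modulus costs a factor of at most $4$. The resulting supremum is $a\sqrt v$-Lipschitz in $g$, so Gaussian concentration bounds the maximum over $V$. ∎

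$2^o$. *Structure of the large spectrum.* A progression of rank at most $r$ is a set
$$\Big\{a_0+\sum_{i=1}^rj_ia_i:\ 0\le j_i<N_i\Big\}\subset\mathbb Z_n .$$
There are at most $n^{2r+1}$ of them. We use two published results, for $A\subset\mathbb Z_n$ and $D\ge2$.

- **Balog–Szemerédi–Gowers** (Tao and Vu, 2006, §2.5). If $\|1_A*1_A\|_2^2\ge|A|^3/D$, then some $A'\subset A$ satisfies $|A'|\ge D^{-C}|A|$ and $|A'+A'|\le D^C|A'|$.
- **Freiman** (Green and Ruzsa, 2007, Theorem 1.1). If $|A+A|\le D|A|$, then $A$ lies in a progression of rank at most $D^C$ and size at most $\exp(D^C)|A|$.

The second result is stated there for coset progressions. These are progressions here, because $n$ is prime.

**Lemma 11** *Let $f\in\mathcal A_s$, $0<\delta\le1/2$ and $\Lambda\ge1$, and put $r=\lceil\delta^{-C}\Lambda^{1/10}\rceil$. If $\Gamma\subset\{|f|\ge\delta\}$ and $|\Gamma|\ge s/\Lambda$, then some progression $Q$ of rank at most $r$ has $|Q|\le e^rs$ and $|Q\cap\Gamma|\ge|\Gamma|/r$.*

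The proof combines the energy bound of Shkredov (2008), the pigeonhole step of Tao and Vu (2006, §2.6), and the truncation of Bourgain and Gamburd (2008).

*Proof.* Let $\mu$ be the uniform probability on $\Gamma$, and let $f$ be the transform of $\psi$. Choose unimodular $c_\xi$ with $c_\xi f(\xi)=|f(\xi)|$, and set $F(t)=\sum_\xi\mu_\xi c_\xi\,\mathrm e(-\xi t/n)$. Then $\delta\le\sum_t\psi_tF(t)$. By Jensen, Cauchy–Schwarz and Parseval, for every $j\ge1$,
$$\delta^j\le\sum_t|\psi_t||F(t)|^j\le\sqrt s\,\|\mu^j\|_2,\tag{7}$$
where $\mu^j$ is the convolution power. Also $\|\mu\|_2^2\le\Lambda/s$.

Fix an integer $J\ge1$, to be chosen below, and put $M=(\Lambda\delta^{-2^{J+1}})^{1/J}\ge2$. Along $j=1,2,4,\dots,2^J$, the quantity $\|\mu^j\|_2^2$ drops in total by a factor of at most $M^J$. Hence some $\nu=\mu^{2^i}$ with $i<J$ satisfies
$$\|\nu*\nu\|_2^2\ge v/M,\qquad v:=\|\nu\|_2^2 .$$

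Let $B=8\sqrt M$, $A=\{v/B^2\le\nu\le Bv\}$ and $\nu_0=\nu1_A$. The part of $\nu$ above $Bv$ has mass at most $1/B$. The part below $v/B^2$ has $\ell_2$-norm at most $\sqrt v/B$. So $\|(\nu-\nu_0)*\nu\|_2\le2\sqrt v/B$. Since $0\le\nu*\nu-\nu_0*\nu_0\le2(\nu-\nu_0)*\nu$, we get $\|\nu_0*\nu_0\|_2\ge4\sqrt v/B$. Therefore
$$|A|^3\ge\|1_A*1_A\|_2^2\ge v^{-3}B^{-6},\qquad|A|\le B^2/v .$$
In particular, $\|1_A*1_A\|_2^2\ge B^{-12}|A|^3$ and $|A|\ge B^{-2}/v$.

Apply the two quoted theorems in turn, and recall that $\nu\ge v/B^2$ on $A$. We obtain a progression $Q$ with
$$\mathrm{rank}\,Q\le M^{C_1},\qquad|Q|\le\exp(M^{C_1})/v,\qquad\nu(Q)\ge M^{-C_1},$$
where $C_1$ is an absolute integer *independent of $J$*. As $\nu$ is an average of translates of $\mu$, some translate of $Q$ has $\mu$-measure at least $M^{-C_1}$. By (7), $1/v\le\delta^{-2^{J+1}}s$. Taking $J=10C_1$ completes the proof. ∎

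$3^o$. *Approximation outside a small set.*

**Lemma 12** *Let $0<\delta\le1/2$ and $\Lambda\ge1$.*

*(a) There is a family of at most $\exp(C\delta^{-2}\ln^2n)$ functions that approximates every $f\in\mathcal A$ uniformly within $\delta$.*

*(b) There is a family of at most $\exp(\delta^{-C}\Lambda^{1/2}\ln n)$ functions that approximates every $f\in\mathcal A_s$ within $\delta$ outside a set of at most $2s/\Lambda$ points.*

*Proof.* Splitting $\psi$ into real and imaginary parts, write $f$ as the mean of a random function $\xi\mapsto2\omega\,\mathrm e(-\xi t/n)$, with $t\in\mathbb Z_n$ and $\omega\in\{0,\pm1,\pm\imath\}$. The average $f_m$ of $m$ independent copies lies in a fixed family of at most $(5n)^m$ functions. By Hoeffding's inequality,
$$\mathbb P\big(|f_m(\xi)-f(\xi)|>\delta\big)\le4e^{-m\delta^2/16}.\tag{8}$$
Taking $m=\lceil16\delta^{-2}\ln(8n)\rceil$ proves (a).

For (b), start with $\Gamma=\{|f|\ge\delta\}$, which has at most $s/\delta^2$ points. While at least $s/\Lambda$ points remain, remove the progression given by Lemma 11. This stops within $R=\lceil r\ln(\Lambda/\delta^2)\rceil$ steps. The union $U$ of the removed progressions has at most $Re^rs$ points.

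Take $m=\lceil16\delta^{-2}\ln(4\Lambda Re^r)\rceil$. By (8), some realization of $f_m$ is within $\delta$ of $f$ at all but $s/\Lambda$ points of $U$. Then $f_m1_U$ is the required approximation. The logarithm of the number of such functions is at most
$$C(rR+m)\ln n\le\delta^{-C}\Lambda^{1/2}\ln n.\qquad∎$$

$4^o$. *Proof of (6).* Let $\chi(t)=\min\{1,(t-1)_+\}$. On the unit disc,
$$z^k=\sum_{\delta=1/2,\,1/4,\dots}\theta_\delta(z),\qquad\theta_\delta(z)=z^k\big[\chi(|z|/\delta)-\chi(|z|/2\delta)\big].$$
The function $\theta_\delta$ vanishes unless $\delta<|z|<4\delta$. It is bounded by $(4\delta)^k$ and is $C_k\delta^{k-1}$-Lipschitz. Put
$$Z_\delta=\mathbb E\sup_{f\in\mathcal A_s}\Big|\sum_\xi\theta_\delta(f(\xi))g_\xi\Big|.$$

Suppose first that $k=2$. Approximate $f$ within $\delta/4$ by $\tilde f$ from Lemma 12(a). The set $V=\{|\tilde f|\ge3\delta/4\}$ contains $\{|f|\ge\delta\}$ and has at most $4s/\delta^2$ points. Lemma 10 gives $Z_\delta\le C\sqrt s\ln n$. For $\delta<1/n$, use instead the trivial bound $Z_\delta\le Cn\delta^2$. Summing over $\delta$ proves (6) for $k=2$.

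For general $k$, fix $\delta$, and for $l\ge1$ put
$$\delta_l=\frac{l}{l+1}\,\delta,\qquad\eta_l=\frac{\delta_{l+1}-\delta_l}2 .$$
Let $\tilde f_l$ be the approximation from Lemma 12(b), with accuracy $\eta_l$ and $\Lambda=2^l$. Its exceptional set $E_l$ has at most $2^{1-l}s$ points. The set $W_l=\{|\tilde f_l|\ge\delta_l+\eta_l\}$ satisfies
$$\{|f|\ge\delta_{l+1}\}\setminus E_l\ \subset\ W_l\ \subset\ \{|f|\ge\delta_l\}\cup E_l .$$

Let $V_l=W_l\setminus\bigcup_{i<l}W_i$. These sets are disjoint. They cover $\{|f|\ge\delta\}$, because $E_l$ is empty for large $l$. The inclusions give $|V_1|\le5s/\delta^2$, and $V_l\subset E_l\cup E_{l-1}$ for $l\ge2$. Hence
$$|V_l|\le10\,\delta^{-2}2^{-l}s\qquad\text{for all }l.$$

The set $V_l$ is determined by $\tilde f_1,\dots,\tilde f_l$. As $f$ varies, it therefore ranges over a family $\mathcal V_l$ with
$$\ln|\mathcal V_l|\le\big((l+1)/\delta\big)^{2C_2}\,2^{l/2}\ln n,$$
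where $C_2$ is an absolute integer independent of $k$. Applying Lemma 10 to each $\mathcal V_l$ gives
$$Z_\delta\le C_k\,\delta^{k-2-C_2}\sqrt{s\ln n}\ \sum_{l\ge1}(l+1)^{C_2}2^{-l/4}.$$
The series converges. For $k=k_0:=C_2+3$ the bound is summable over $\delta$, which proves (6). ∎

### A.5. Proof of Theorem 7

$1^o$. For (i), let $j=\lceil T^\gamma\rceil$ and take a prime $n\in(2jT,4jT]$. Identify functions on $\mathbb Z_n$ with filters supported on $|t|<n/2$. Let $f$ be the transform of the averaging filter $\phi$, and put
$$s=n\|\phi\|_2^2\ge1,\qquad\Gamma=\{\xi:|f(\xi)|^j\ge n^{-2}\}.$$
We claim that $\Gamma$ lies in a progression $Q$ of rank at most $r=r(\gamma)$ and size at most $C(\gamma)s$. For $T$ bounded in terms of $\gamma$, take $Q=\mathbb Z_n$. For large $T$ we use a level-set argument from inverse Littlewood–Offord theory (Nguyen and Vu, 2011).

The function
$$\sqrt{1-|f(\xi)|^2}=\Big(\tfrac12\sum_{t,t'}\phi_t\phi_{t'}\big|\mathrm e(\xi(t-t')/n)-1\big|^2\Big)^{1/2}$$
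is subadditive in $\xi$, and on $\Gamma$ it is at most $\sqrt{4\ln n/j}$. Let $J$ be the largest integer with $2^J\le\sqrt{j/(8\ln n)}$, and let $\Gamma_i$ be the $2^i$-fold sumset of $\Gamma$. These sets increase, because $0\in\Gamma$. On $\Gamma_J$ we have $|f|^2\ge1/2$, so $|\Gamma_J|\le2s$.

For large $T$ we have $2^J\ge n^{\gamma/5}$. Hence some $i<J$ satisfies
$$|\Gamma_{i+1}|\le n^{1/J}|\Gamma_i|\le2^{5/\gamma}|\Gamma_i|.$$
Freiman's theorem, applied to $\Gamma_i$, proves the claim.

$2^o$. For a progression $Q$ of rank at most $r$, let $d_Q$ be the filter with transform $|Q|^{-1}1_{Q+Q}*1_{-Q}$. This transform takes values in $[0,1]$ and equals $1$ on $Q$. Since $|Q+Q|\le2^r|Q|$, Cauchy–Schwarz and Parseval give
$$\|d_Q\|_1\le2^{r/2},\qquad\|d_Q\|_2^2\le2^r|Q|/n .$$
Let $\mathcal D$ consist of all cyclic shifts of all such $d_Q$. It has at most $n^{2r+2}$ elements. It contains the unit pulses, which come from $Q=\mathbb Z_n$.

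For the progression of $1^o$, the transform of $\phi^j$ differs from that of its cyclic convolution with $d_Q$ by at most $n^{-2}$. So $\phi^j$ is a convex combination of shifts of $d_Q$, plus a filter of $\ell_1$-norm at most $n^{-3/2}\le\|\phi\|_2$.

Proposition 4 thus applies with $\psi=\phi^j$, $\lambda=2$ and $\sum|p_d|\|d\|_2\le C(\gamma)\|\phi\|_2$. Its two bias terms total at most $(2j+2^{1+r/2})\,b_{2j}(\phi)$. This proves (i).

$3^o$. For (ii) we use random subset sums, in the spirit of Erdős and Rényi (1965). Let $m$ be the least positive integer with $(m+1)2^{-m}\le1/(2T+1)$. Let $\mathcal D$ consist of the filters
$$d_a=2^{-m}(1+\Delta^{a_1})*\dots*(1+\Delta^{a_m}),\qquad a\in S^m .$$
Draw the $a_i$ independently from $\phi$. Then $\psi:=\mathbb E\,d_a=((1+\phi)/2)^m$. For independent uniform $\eta,\eta'\in\{0,1\}^m$,
$$\mathbb E\|d_a\|_2^2=\mathbb P\Big(\sum_i(\eta_i-\eta_i')a_i=0\Big)\le(m+1)2^{-m}+\|\phi\|_2^2\le2\|\phi\|_2^2 .$$
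Indeed, if $\eta$ and $\eta'$ differ in at least two places, the conditional probability is at most $\|\phi\|_2^2$ by Cauchy–Schwarz.

Apply Proposition 4 with $\lambda=1$. Its bias terms total at most $(m+1)b_m(\phi)$, and $\ln|\mathcal D|\le C\ln^2T$. This proves (ii). ∎

### A.6. Proof of Corollary 8

Let $\mu=(1+\nu)/2$. Its transfer function $f$ on the unit circle takes values in $[0,1]$. Let $j\ge1$ be the least integer with $j\vartheta\ge\sigma\sqrt{\ln T}\,\|\mu^j\|_2$. By assumption, $jq\le T$. On $\mathcal X(\nu,\vartheta)$ we have $b_\infty(\mu^j)\le j\vartheta$, so Theorem 6(i) bounds the error by $Cj\vartheta$.

It remains to show that $R(\nu,\vartheta)\ge cj\vartheta/\ln T$. With integrals taken against the uniform probability on the circle, put
$$m=\|\mu^{j-1}\|_2^2=\int f^{2j-2}\ge\frac1{2T+1},\qquad z=\frac hm\,\mu^{2j-2}.$$
Then $z_0=h$, $\|z\|_2^2\le h^2/m$, and
$$\|(1-\nu)*z\|_\infty\le\frac{2h}m\int(1-f)f^{2j-2}\le\frac{Ch\ln T}j .$$
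The last inequality is trivial for $j=1$. For $j\ge2$, it holds because $f^{2j-2}\le T^{-2}$ wherever $1-f>2\ln T/j$, and $j\le T$.

Also $\sigma\sqrt m\ge cj\vartheta/\ln T$. This follows from the minimality of $j$ if $j\ge2$, and from $\vartheta\le\sigma$ if $j=1$.

Choose $h=c'j\vartheta/\ln T$ with a small absolute $c'>0$. Then $z\in\mathcal X(\nu,\vartheta)$ and $\|z\|_2^2\le\sigma^2/2$. By (5), the pair $\{0,z\}$ is $(h/2)$-hard, so $R(\nu,\vartheta)\ge h/2$. ∎
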